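# Near-Optimal Fixed-Depth Decision Trees beyond Naïve Bayes: An Approximation Scheme for Smooth Networks of Bounded Treewidth

Claude

*Autonomous unpublished manuscript*

## Abstract

A classifier that may run at most $d$ tests is a decision tree of depth $d$. Exact algorithms for finding the most accurate such tree take time exponential in $d$, even under the Naïve Bayes assumption. We give an additive approximation scheme that works for every $d$ and allows dependent features. The input is a Bayesian network classifier with a fixed number of classes and fixed treewidth, in which every feature that has a child has conditional probabilities at least a fixed $\gamma>0$. For any fixed $\varepsilon>0$, we produce a tree of depth at most $d$ whose accuracy is within $\varepsilon$ of optimal. Each test of this tree is computed in deterministic polynomial time, with an exponent that is large but independent of $d$. If either the treewidth or the number of classes is unbounded, approximating the optimal accuracy to within some constant is NP-hard.

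## 1 Introduction

A clinic that can afford $d$ tests per patient should choose each test after seeing the earlier results. Its policy is then a decision tree of depth $d$, and it wants the most accurate one. Farhangfar, Greiner, and Zinkevich (2008) studied this task under the Naïve Bayes (NB) assumption, that the features are independent given the class. They showed that the last test on a path can be read from a precomputed list indexed by the class posterior. This gives an exact algorithm whose running time is roughly $(nr)^{d-1}$, for $n$ features with $r$ values each.

Two obstacles remain. The first is the exponent, which confines the method to very shallow trees. The second is the NB assumption itself. Let the class $C$ and a feature $F_1$ be independent fair bits. Let $F_2$ equal $F_1\oplus C$ with probability $0.95$, and let $F_3$ equal $C$ with probability $0.51$, with independent noise. The NB model regards $F_1$ and $F_2$ as useless, so its optimal depth-2 tree has accuracy $0.51$. Testing $F_1$ and $F_2$ gives $0.95$.

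This paper addresses both obstacles, at the price of an additive $\varepsilon$ in accuracy. We allow the features to form any Bayesian network of fixed treewidth, with a fixed number of classes. We require only that the network be *smooth*: a feature that is the parent of another feature must have all its conditional probabilities at least a fixed $\gamma>0$. This includes tree-augmented NB models (Friedman, Geiger, & Goldszmidt 1997) with smooth tables, and it places no condition on the tables of an NB model. We compete with the best fully adaptive tree, and we never exceed the depth $d$.

The difficulty is that two kinds of adaptivity interact. An outcome changes the class posterior, which affects the worth of every remaining test. It also changes the distribution of nearby features. The class is a parent of every feature and cannot be tested, so testing separators does not split the objective into independent parts.

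We separate the two effects. After a short preliminary phase, every remaining test is weak, and it suffices to consult the posterior a constant number of times. Between consultations, all that matters is how many weak tests of each of a constant number of *types* are performed. We attach prices to the types and precompute, for each part of the network, its most profitable local policy. A duality argument shows that these local policies can together supply nearly the same counts as an optimal tree.

Section 2 reviews related work. Section 3 develops the algorithm, APXBNDT, and proves its guarantee (Theorem 1). Section 4 shows that the bounds on the treewidth and on the number of classes cannot be dropped.

## 2 Literature Review

Exact methods for shallow trees and bounded active classifiers use dynamic programming over sequences of tests (Auer, Holte, & Maass 1995; Greiner, Grove, & Roth 2002; Kapoor & Greiner 2005). Their running times are polynomial only for constant depth. From Farhangfar, Greiner, and Zinkevich (2008) we take the view of accuracy as a convex function of the posterior, and the idea of tabulating choices in advance.

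The closest work on dependent features is by Krause and Guestrin (2009). They give dynamic programs for value of information in chains, where observing a variable splits both the chain and an additive reward. They also prove that optimal conditional planning is PP-hard for NB models and $\mathrm{NP}^{\mathrm{PP}}$-hard for polytrees. Our price tables use a similar splitting recursion. Most of our work goes into connecting those additive tables to classification accuracy, which does not split.

Greedy methods based on adaptive submodularity handle many hypotheses, and tests that are correlated through a root cause (Golovin, Krause, & Ray 2010; Chen, Hassani, & Krause 2017). Their guarantees allow a multiplicative increase in the number of tests. We know of no published approximation scheme for adaptive classification with dependent features under an exact budget.

Several of our tools have precedents.

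- Policies with a constant number of blocks, described by signatures, come from stochastic knapsack (Bhalgat, Goel, & Khanna 2011; Li & Yuan 2013). Fu, Li, and Xu (2018) made them into a general scheme, which assumes independent items and a state that never decreases. Neither assumption holds here.
- We compare experiments by Lindeberg's replacement method, after smoothing the value function as in Krylov (1999).
- Lemma 8 uses the shifting technique of Baker (1994). Berendsohn and Kozma (2022) use subtrees with small boundary in a similar way, for search trees on trees.
- Pricing is standard for weakly coupled dynamic programs (Whittle 1988; Adelman & Mersereau 2008).

## 3 APXBNDT Algorithm

### 3.1 Foundations

There are $n$ features, each with finitely many values, and a class $C\in\{1,\dots,K\}$, where $K\ge2$. A *network* consists of a prior on $C$, a directed acyclic graph on the features, and a table $P(F\mid \mathrm{pa}(F),C)$ for each feature $F$. All numbers are rational. Its *moral graph* joins two features if one is a parent of the other or if they share a child. We assume this graph has treewidth at most $w$.

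A feature is *inner* if it has a child, and *outer* otherwise. The network is *$\gamma$-smooth* if every table entry of every inner feature is at least $\gamma$.

We allow any table of utilities $u(b,c)\in[0,1]$ for returning label $b$ when the class is $c$. The accuracy $\mathrm{Acc}(T)$ of a tree is its expected utility, and $\mathrm{OPT}_d$ is the largest accuracy of a tree of depth at most $d\le n$.

Fix a rational $\delta\in(0,1/20]$. A *constant* may depend on $K,w,\gamma,\delta$ only. Until Theorem 1, we assume that $d$ exceeds a sufficiently large constant $d_0$. The expressions $O(\delta)$ and $O(\sqrt{\delta\ln K})$ hide absolute factors. All other asymptotic notation refers to $d\to\infty$, may hide constants, and is uniform over networks.

**Experiments:** An *experiment* $e$ has a finite set of outcomes and a distribution $P_c$ on them for each class. Write $P(o)=(P_c(o))_c$, and let $p(o)$ be the mean of its coordinates. We omit outcomes with $p(o)=0$. The *strength* of $e$ is
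$$H(e)=\max_{c,c'}h^2(P_c,P_{c'}),\qquad h^2(P,Q)=1-\sum_o\sqrt{P(o)Q(o)} .$$
We use three standard facts.

- **(H1)** Total variation distance is at most $\sqrt{2h^2}$.
- **(H2)** Applying a function to the outcome cannot increase $h^2$.
- **(H3)** An experiment of strength at most $a$, followed by an adaptively chosen one of strength at most $a'$, has strength at most $a+a'$.

For a vector $\ell\in\mathbb R_+^K$ of class weights, let $|\ell|=\sum_c\ell_c$. Products of vectors are coordinatewise. Let $\mathcal V$ be the set of nonnegative, convex, positively homogeneous functions on $\mathbb R_+^K$ that are 1-Lipschitz in the 1-norm. It contains $\Phi(\ell)=\max_b\sum_c u(b,c)\ell_c$, the value of answering at once. We write $f\le g+\eta$ to mean $f(\ell)\le g(\ell)+\eta|\ell|$ for all $\ell$.

An experiment acts on $\mathcal V$ by
$$(ef)(\ell)=\sum_o f(\ell P(o)).$$
These operators preserve $\mathcal V$, preserve inequalities $f\le g+\eta$, and commute. A product of operators corresponds to performing the experiments independently given the class. Moreover,
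$$f\le ef\le f+3\sqrt{H(e)}.\tag{1}$$
The left inequality is subadditivity. For the right one, compare $\ell P(o)$ with $P_1(o)\ell$ and use (H1).

For $0<\beta\le1/2$, let $f^\beta(\ell)=\mathbb E f(\xi\ell)$, where the coordinates of $\xi$ are independent with a fixed $C^\infty$ density supported on $[1-\beta,1]$. Then $f^\beta\in\mathcal V$, $|f^\beta-f|\le\beta$, and $(ef)^\beta=ef^\beta$.

**Types:** Call $e$ *weak* if $H(e)\le M/d$. The constant $M\ge1$ is fixed in Lemma 6, independently of everything else in this subsection.

**Lemma 1.** *For each fixed $\beta$, weak experiments can be assigned, in polynomial time, to a number of types depending only on $K,M,\beta$, so that $|ef^\beta-e'f^\beta|\le\beta/d$ for all $f\in\mathcal V$ whenever $e$ and $e'$ have the same type.*

*Proof.* Let $|\ell|=1$, write $P(o)=p(o)(1+s(o))$, and let $\|\cdot\|$ be the maximum norm. Put $g(s)=f^\beta(\ell(1+s))$ and
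$$r(s)=\frac{g(s)-g(0)-\nabla g(0)\cdot s}{\|s\|^2}.$$
Since $\sum_op(o)s(o)=0$, homogeneity gives
$$(ef^\beta-f^\beta)(\ell)=\sum_{o:\,s(o)\ne0}p(o)\|s(o)\|^2\,r(s(o)).\tag{2}$$
Because $(P_c-P_{c'})^2\le2Kp\,(\sqrt{P_c}-\sqrt{P_{c'}})^2$, the weights in (2) satisfy
$$\sum_o p\|s\|^2\le\frac1K\sum_{c,c'}\sum_o\frac{(P_c-P_{c'})^2}{p}\le\frac{4K^2M}{d}.$$

The function $g$ is 1-Lipschitz. On $\|s\|\le1/2$, its derivatives up to order three are bounded in terms of $K$ and $\beta$, since the substitution $y=\xi(1+s)$ moves $s$ into the smooth density. Hence $r$ is a bounded Lipschitz function of the pair $(\|s\|,s/\|s\|)$, with bounds depending only on $K$ and $\beta$. This follows from Taylor's formula when $\|s\|\le1/2$, and directly when $\|s\|\ge1/4$.

Divide the bounded range of this pair into small boxes. The type of $e$ lists, for each box, $d$ times the total weight in that box, rounded down to a multiple of a small unit. Choose the box size, and then the unit, small enough. The claim then follows from (2). ∎

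Fix a weak representative $E_i$ of each type $i$, using the one-outcome experiment for types that do not occur. For a count vector $q$, write $E^q=\prod_iE_i^{q_i}$.

An *experiment tree* $S$ has an experiment at each internal node and a child for each outcome. For a leaf $h$, let $P(h)$ be the product of the outcome vectors on its path, and let $k(h)$ count the types on that path. The *value* of $S$ is $S\Phi(\ell)=\sum_h\Phi(\ell P(h))$.

**Lemma 2.** *Suppose a tree of weak experiments has depth at most $D$, and $k(h)\le q$ at every leaf. Then for $f\in\mathcal V$,*
$$\Big|\sum_h(E^{q-k(h)}f^\beta)(\ell P(h))-(E^qf^\beta)(\ell)\Big|\le\frac{\beta D}{d}\,|\ell|.$$

*Proof.* Grow the tree from its root, one node at a time. Expanding a node $v$ whose experiment $e$ has type $i$ replaces one factor $E_i$ by $e$ in the term of $v$. By Lemma 1, this changes the sum by at most $(\beta/d)|\ell P(v)|$. On each level, the numbers $|\ell P(v)|$ sum to at most $|\ell|$. ∎

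**Plans:** A *plan* on a rooted tree $\mathcal T$ gives each node $\tau$ a list $A_\tau$ of weak experiments, which we identify with their product. At $\tau$, we perform the whole list and then choose a child. Thus we define
$$U_\tau=A_\tau G_\tau,\qquad G_\tau=\max_{\tau'\text{ child of }\tau}U_{\tau'},\tag{3}$$
with $G_\tau=\Phi$ at leaves. The value of the plan is $U_{\rm root}$.

The next lemma says that independent copies of the experiments on a constant number of paths are almost as useful as an entire tree.

**Lemma 3.** *There is a complete tree $\mathcal T$, of constant size and depth $B$, with the following property. Let $S$ be any tree of weak experiments of depth at most $2d$. Then each $\tau\in\mathcal T$ can be given a downward path of $S$, possibly of length zero, so that:*

- *the root's path starts at the root of $S$, and each child's path starts where its parent's ends;*
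- *the plan listing the experiments on these paths has value at least $S\Phi-O(\delta)$.*

*Proof.* Apply Lemma 1 with $\beta=\delta$, obtaining $m$ types. Put $B=\lceil mM/\delta^2\rceil$, $b=\lceil2d/B\rceil\le3d/B$, and $q=(b,\dots,b)$.

The *successors* of an internal node $v$ of $S$ are its descendants $b$ levels down, together with any leaves reached sooner. Let $A(v,v')$ be the list of experiments on the path to a successor $v'$. Let $k(v')$ be its count vector, and $P(v'\mid v)$ the product of its outcome vectors. Define $V_v=\Phi$ at leaves, and $V_v=\max_{v'}A(v,v')V_{v'}$ elsewhere.

Let $S_v$ be the value of the subtree at $v$. We claim that if this subtree has depth at most $jb$, then
$$S_v^\beta\le E^qV_v^\beta+2j\beta b/d.\tag{4}$$
At a leaf this follows from (1). At an internal node, Lemma 2 applied to the fixed list $A(v,v')$ gives
$$E^qV_{v'}^\beta\le E^{q-k(v')}A(v,v')V_{v'}^\beta+\beta b/d\le E^{q-k(v')}V_v^\beta+\beta b/d.$$
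By induction, therefore,
$$S_v^\beta(\ell)\le\sum_{v'}(E^{q-k(v')}V_v^\beta)(\ell P(v'\mid v))+(2j-1)\frac{\beta b}{d}|\ell|.$$
Lemma 2 applied to the $b$ levels below $v$ now proves (4).

By (H3), $H(E^q)\le mbM/d\le3\delta^2$. So (1) and (4) give $S\Phi\le V_{\rm root}+O(\delta)$.

Finally, take a $(\delta/B)$-net of the probability simplex in the 1-norm. At each $v$, keep one maximizing successor for each point of the net. This loses at most $2\delta/B$ per level. Give the root of $\mathcal T$ an empty path, and pad short branches with empty paths. ∎

From now on $\mathcal T$ is fixed, and we use the finer types given by $\beta=\delta/(B+1)$. We also divide each type in two, to record which of two kinds of move (defined below) produced the experiment. Let $I$ be the set of pairs (node of $\mathcal T$, type). For $t\in\mathbb N^I$, let $\mathrm{Val}(t)$ be the value of the plan with lists $E^{t_\tau}$, at a given class distribution $\ell$.

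**Lemma 4.**

*(a) A plan with counts $t$ and lists of length at most $2d$ has value within $4\delta$ of $\mathrm{Val}(t)$.*

*(b) $|\mathrm{Val}(t)-\mathrm{Val}(t')|\le3(B+1)\sqrt{M\|t-t'\|_1/d}$.*

*(c) For every integer $J\ge1$, $\mathrm{Val}(t-\lfloor t/J\rfloor)\ge\mathrm{Val}(t)-\sqrt{\ln K/(2J)}$.*

*Proof.* (a) On each of the $B+1$ levels, smoothing costs $2\beta$ and Lemma 2 costs $2\beta$.

(b) Compare both plans with the plan for $\min(t,t')$, using (1) and (H3) on each level.

(c) At each node $\tau$, form $J$ disjoint groups, each containing $\lfloor t_{\tau,i}/J\rfloor$ experiments of every type $i$. Run the plan optimally, performing the groups in order and any remaining experiments last. Let $\Delta_j$ be the sum, over the levels, of the mutual information between $C$ and group $j$ given all earlier outcomes. By the chain rule $\sum_j\Delta_j\le\ln K$, so some $\Delta_j\le(\ln K)/J$.

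Now omit group $j$ everywhere. In its place, draw its outcomes from their conditional distribution given the earlier outcomes, which requires no access to $C$. The relative entropy of the original joint law of class and outcomes with respect to the new one is exactly $\Delta_j$. By Pinsker's inequality, the accuracy changes by at most $\sqrt{\Delta_j/2}$. The new procedure is a randomized way to run the smaller plan, so its accuracy is at most that plan's value. ∎

### 3.2 Implementation

We must now obtain the counts of a good plan from the actual, dependent features. Figure 1 outlines how. Whenever the algorithm needs a feature that it has already tested, it reuses the value. To *abort* means to stop with an arbitrary label. The algorithm always aborts rather than perform test number $d+1$.

```
APXBNDT( network, d )
  Phase 1: Test small informative sets until none is left.
           For every price vector, tabulate the best local moves.
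  Phase 2: For every price vector, carve out minimal cells of high load.
  Phase 3: Choose counts t, and one table for each open cell.
           Walk down the plan tree. At each node,
             let the cells follow their tables,
             then choose a child using the posterior.
           Return the best label.
```
Figure 1: The APXBNDT algorithm.

**Pieces:** Compute a tree decomposition of width at most $w$ of the moral graph restricted to the inner features (Bodlaender 1996). For each outer feature $F$, attach a new node with bag $\{F\}\cup\mathrm{pa}(F)$ to a bag containing $\mathrm{pa}(F)$. Duplicate nodes of the original decomposition so that all degrees are at most 3, and so that each feature has its own *home* node whose bag contains it. Empty bags are allowed. Each outer feature lies in exactly one bag.

The *features of* a node set $R$ are those in its bags. Its *boundary* $\partial R$ consists of those that also lie in a bag outside $R$. Boundary features are always inner. A *piece* is a connected node set with at most three edges leaving it. Single nodes are pieces, there are polynomially many pieces, and each has $|\partial R|\le\kappa:=3(w+1)$.

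- **(P1)** For any node set $R$, given $C$ and $\partial R$, the features of $R$ are independent of the features in bags outside $R$.
- **(P2)** If $R'\subseteq R$ are pieces, then $R\setminus R'$ is a disjoint union of at most six pieces.
- **(P3)** Under each class, any assignment to $j$ inner features has probability at least $\gamma^j$.

Property (P1) holds because the features of each table lie in one bag. Property (P3) follows by sampling the features in topological order.

For (P2), note that $R\setminus R'$ has at most three components, each joined to $R'$ by one edge. A component fails to be a piece only if it also carries three edges leaving $R$, so at most one fails. In that component, remove the median of the three endpoints of those edges. The median and the at most three remaining parts are pieces.

Phases 1 and 2 maintain a family of disjoint *open* pieces, starting with the whole decomposition. There are two invariants: the tested features of an open piece $R$ are exactly $\partial R$, and every untested feature has its home in an open piece.

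To *carve* a piece $R'$ out of an open piece $R$, replace $R$ by $R'$ and the pieces from (P2), and test all their boundaries. This takes at most $7\kappa$ tests. To test a new individual feature, carve out its home, test the feature, and discard that one-node piece. Both operations preserve the invariants.

**Phase 1:** Set
$$\rho=\lceil\kappa/\delta^2\rceil,\quad L=6^{\rho+1},\quad L_1=(L+1)\kappa,\quad M_*=K^2(L_1+1)(7\kappa+1)/\delta^3.$$
A class is *live* if its current posterior is at least $\delta/K$. Look for an open piece and a set $Y$ of at most $L_1+1$ of its features whose conditional laws under two live classes have $h^2>M_*/d$. If there is one, test $Y$ and repeat. Abort rather than use more than $\delta d$ tests.

When the phase ends, we freeze the set of live classes. The other classes have total posterior at most $\delta$. From then on we condition on $C$ being live, and all experiments and posteriors refer to live classes only. The algorithm aborts if the history becomes impossible under all of them.

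**Lemma 5.** *Phase 1 aborts with probability at most $\delta$. If it does not abort, the following holds with $M_0=M_*\gamma^{-L_1-\kappa}$. Take an open piece, and an assignment $y$ to at most $L_1$ of its inner features that agrees with the history. Given the history and $y$, testing any one feature $F$ of that piece has strength at most $M_0/d$.*

*Proof.* Let $x$ be the posterior, and consider $\sum_{c<c'}\sqrt{x_cx_{c'}}\le K$. An experiment multiplies the expectation of each term by $1-h^2(P_c,P_{c'})$. So by (H2), each round lowers the expected sum by at least $\delta M_*/(Kd)$. The expected number of rounds is thus at most $K^2d/(\delta M_*)$, and the expected number of tests is at most $\delta^2d$. Markov's inequality gives the first claim.

Let $Y$ be the set of features assigned by $y$. Given the history, any two live classes satisfy
$$M_*/d\ge h^2(Y\cup\{F\})\ge\sqrt{P_c(y)P_{c'}(y)}\;h^2(F\mid y).$$
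By (P1) and (P3), both probabilities are at least $\gamma^{L_1+\kappa}$. ∎

**Cells:** A *fresh cell* consists of a piece $R$, contained in a piece that is open at the end of Phase 1, and values on $\partial R$ that agree with the history at that time. A cell has a *territory*, initially $R$, and a *record*, initially its boundary values. It may make at most $L$ *moves*, which are of two kinds.

- A *probe* tests a feature whose home is in the territory, and removes that home from the territory.
- A *split* chooses a piece $R'\ne R$ inside the territory, tests $\partial R'$, and removes $R'$ from the territory. It creates a fresh cell on $R'$, which has its own $L$ moves.

The outcomes are added to the record. An outer feature is deleted from the record once all its parents are in it, since it is then independent of all other features given the class. Parents of recorded outer features that are not themselves recorded are called *missing*.

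A rare value of an outer feature can make its missing parents very informative. Call a record *hot* if it is impossible under some live class, or if testing the missing parents given the record has strength above $M_1/d$. The constant $M_1$ is chosen in Lemma 6. If a move makes the record hot, the missing parents are tested as part of the same move. We call this a *repair*. After a repair the record contains only inner features, so it is not hot.

Each move therefore defines an experiment, with laws $P_c(\cdot\mid\text{record})$. An *open cell* is the fresh cell on an open piece with its observed boundary values. A *run* is an adaptive sequence of moves that starts from the open cells.

**Lemma 6.** *For a large enough constant $M_1$, and $M=M_1+\kappa M_0$, the following hold in any run, under each live class $c$.*

*(a) Given the whole history, the outcome of a move has law $P_c(\cdot\mid\text{record})$.*

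*(b) Every move is weak.*

*(c) If the run has at most $2d$ moves, its repairs use more than $\delta d$ tests with probability at most $\delta$.*

*Proof.* (a) Let $R^\circ$ be the cell's piece, minus the pieces it has already split off. The move tests only features of $R^\circ$, and $\partial R^\circ$ is in the record. Every feature tested before the run, or by another cell, lies in a bag outside $R^\circ$. Now apply (P1).

(b) Consider first testing the missing parents, and then testing the features named by the move one at a time, with any outer feature preceded by its parents. The outcome of the move, including any repair, is a function of these results. The first step has strength at most $M_1/d$, as the record is not hot. After it, only inner values matter. So each of the at most $\kappa$ further tests has strength at most $M_0/d$, by Lemma 5. Apply (H2) and (H3).

(c) We bound the probability that one cell, starting fresh, ever needs a repair. By (a), its evolution under class $c$ is a finite Markov decision process. So this probability is maximized by a deterministic rule that sees only the cell's own past.

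Run that rule, stopping it just before its first repair if there is one, and let $h$ be its transcript. Then test the missing parents $Y$. All of this is a function of at most $L_1$ adaptive single-feature tests, in which each outer feature follows its parents. By Lemma 5, its strength is at most $L_1M_0/d$. Hence, for live classes $c',c''$,
$$\sum_h\sqrt{P_{c'}(h)P_{c''}(h)}\;h^2(Y\mid h)\le L_1M_0/d,$$
where the sum is over transcripts that are possible under both.

Consider the transcripts whose record is impossible under $c'$, or is hot because of the pair $c',c''$. Over these, $\sum_h\min\{P_{c'}(h),P_{c''}(h)\}\le L_1M_0/M_1$. By (H1), the laws of $h$ under any two live classes differ by $o(1)$ in total variation. So the probability of a repair under $c$ is at most $K^2L_1M_0/M_1+o(1)$.

At most $2d$ cells ever move, and each spends at most $Lw$ tests on repairs. For large $M_1$, the expected total is at most $\delta^2d$. Markov's inequality finishes the proof. ∎

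**Computing the price tables:** The *state* $\sigma$ of a cell consists of its piece, territory, record, and number of moves made. There are polynomially many states and moves, and we choose the representatives $E_i$ among these moves. A move $a$ with outcome $o$ produces a set $\mathrm{next}(a,o)$ of one or two states. These transitions are acyclic.

Choose a rational constant $\nu>0$ with
$$5\nu|\mathcal T|\le\min\Big\{\frac{\delta}{2\kappa},\ \frac{\delta^2}{M(B+1)^2}\Big\}.\tag{5}$$
The *price vectors* form the constant-size set $\Lambda=\nu\mathbb Z^I\cap[-2,2]^I$. For each $\lambda\in\Lambda$, compute
$$W_\lambda(\sigma,\tau)=\max\Big\{\sum_{\tau'\text{ child of }\tau}W_\lambda(\sigma,\tau'),\ \ \max_a\Big[\lambda_{\tau,\mathrm{type}(a)}+\sum_op(o)\sum_{\sigma'\in\mathrm{next}(a,o)}W_\lambda(\sigma',\tau)\Big]\Big\},\tag{6}$$
where $a$ ranges over the moves of $\sigma$. The first alternative is called *waiting*. It is worth zero at a leaf of $\mathcal T$, so $W_\lambda\ge0$.

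Fix a maximizer for every entry. Define $z_\lambda(\sigma,\tau)\in\mathbb R_+^I$ by the same recursion at these maximizers, with each price replaced by the corresponding unit vector. Then $W_\lambda=\lambda\cdot z_\lambda$, and $z_\lambda(\sigma,\tau)$ is supported on $\tau$ and its descendants.

The *$\lambda$-load* of $\sigma$ is $\max_\tau\|z_\lambda(\sigma,\tau)\|_1$. A fresh cell is *$\lambda$-tame* if every state reachable from it, including its own and those of descendant cells, has load at most $d^{1/4}$. We need one bound on loads.

- **(L)** If every fresh cell that a given cell could split off has load at most $\theta$, then every state of that cell has load at most $|\mathcal T|L(1+\theta)$.

Indeed, by induction on (6), a state with $j$ moves left has $\|z_\lambda(\sigma,\tau)\|_1$ at most $j(1+\theta)$ times the number of leaves in the subtree at $\tau$.

**Phase 2:** A fresh cell is *available* if its piece lies in a currently open piece and its boundary values agree with the current history. Any cell split off from an available cell is available. The set of available cells can only shrink during this phase.

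List $\Lambda$ as $\lambda_1,\dots,\lambda_g$, and put
$$\theta_j=d^{(1+j/g)/10},\qquad N_j=\lceil(d/\theta_j)\ln d\rceil.$$
For $j=1,\dots,g$, stage $j$ begins with all open pieces unmarked, and makes up to $N_j$ *attempts*:

1. Among the available cells that lie in unmarked open pieces and have $\lambda_j$-load above $\theta_j$, choose one with the smallest piece. If there is none, end the stage.
2. Carve out its piece. If the observed boundary values are those of the chosen cell, mark the piece.

**Lemma 7.** *Phase 2 uses $o(d)$ tests. With probability $1-o(1)$ it succeeds, meaning that at its end every $\lambda\in\Lambda$ satisfies one of the following:*

*(i) all open cells are $\lambda$-tame;*

*(ii) the $\lambda$-tame open cells have total $\lambda$-load $\Omega(d\ln d)$.*

*Proof.* There are $O(d^{0.9}\ln d)$ attempts, each using at most $7\kappa$ tests.

Consider stage $j$. By minimality, every available cell on a proper subpiece of a marked piece has load at most $\theta_j\le d^{0.2}$. By (L), all available cells inside a marked piece are therefore tame, including the marked cell itself.

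If the stage ends early, all available cells in unmarked pieces also have load at most $\theta_j$. Then every available cell is tame. This includes every cell that is open at a later time, so (i) holds.

Otherwise the stage makes $N_j$ attempts. By (P1) and (P3), each marks a piece with conditional probability at least $\gamma^{2\kappa}$. So the probability of making $N_j$ attempts with fewer than $\gamma^{2\kappa}N_j/2$ marks is $o(1)$. Each later attempt destroys at most one of these pieces, and $\sum_{i>j}N_i=o(N_j)$. The surviving marked cells have total load $\Omega(N_j\theta_j)$, so (ii) holds. ∎

**Phase 3:** The *options* of an open cell $\sigma$ are the zero vector and the vectors $z_\lambda(\sigma,\tau)$, over all $\tau$ and all $\lambda$ for which $\sigma$ is tame. Let
$$Z=\sum_{\sigma\text{ open}}\mathrm{conv}\{\text{options of }\sigma\}\subseteq\mathbb R_+^I.$$
This set is convex and contains $0$.

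For $t\in\mathbb N^I$, let $\mathrm{cost}(t)$ be the maximum, over root-to-leaf paths of $\mathcal T$, of the number of probes plus $\kappa$ times the number of splits. Call $t$ *admissible* if $\mathrm{cost}(t)\le(1-3\delta)d$ and $t$ is within distance 2 of $Z$ in the maximum norm. There are at most $(d+1)^{|I|}$ candidates, and linear programming decides which are admissible. Choose an admissible $t$ that maximizes $\mathrm{Val}(t)$ at the current posterior, to within $\delta$.

Write a point of $Z$ within distance 2 of $t$ as a sum of convex combinations of options, using a basic feasible solution. There is one equation per cell and $|I|$ further equations, so at most $|I|$ cells use more than one option. Give those cells the zero option. Every open cell now has a single option, and the sum $z^*$ of these options satisfies $\|z^*-t\|_\infty=O(d^{1/4})$.

The algorithm then walks down $\mathcal T$ from the root. A cell with the zero option is ignored. A cell with option $z_\lambda(\sigma,\tau_0)$ sleeps unless and until the walk reaches $\tau_0$. From then on, it and all its descendant cells follow the maximizers of (6) for $\lambda$.

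At node $\tau$, the awake cells make their prescribed moves in a fixed order, until all are waiting. The walk aborts if the number of moves of some type $i$ at $\tau$ is about to exceed $t_{\tau,i}+\lceil d^{0.9}\rceil$, or ends below $t_{\tau,i}-d^{0.9}$. Otherwise it proceeds to a child that maximizes $U_{\tau'}$ at the current posterior, to within $\beta$. Here $U$ is given by (3) for the lists $E^{t_\tau}$. After finishing a leaf, it returns the best label.

### 3.3 Analysis

We show that some admissible $t$ is nearly as valuable as the optimal tree, and then that the walk nearly attains $\mathrm{Val}(t)$. Both steps use the following fact.

- **(C)** Suppose each move in a run of at most $2d$ moves produces a number $\zeta(o)$ of size $O(d^{1/4})$, where $\zeta$ is determined by the past and $\sum_op(o)\zeta(o)=0$. Then under each live class, with probability $1-o(1)$, all partial sums have absolute value at most $d^{0.8}$.

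Indeed, the moves are weak, so by (H1) each conditional mean is $O(d^{-1/4})$. These means sum to $O(d^{3/4})$. Azuma's inequality and a union bound control the remainder.

**Lemma 8.** *For any decision tree $T$ of depth at most $d$, there is a run that determines the label of $T$, makes at most $d$ probes and at most $d$ splits, and makes at most $d/\rho$ splits in expectation.*

*Proof.* Assume $T$ never repeats a test on a path, and fix $j\in\{1,\dots,\rho\}$. We maintain disjoint *virtual* pieces, each with a level and an owner. Initially they are the open pieces, at level 0, owned by their open cells.

Suppose $T$ asks for $F$. If its home $x$ is in no virtual piece, then $F$ is already known. Otherwise $x$ lies in a virtual piece $R$, of some level $i$. If $i\ge1$ and $i\equiv j\pmod\rho$, the owner splits off $R$, and the new cell becomes its owner. In either case the owner then probes $F$. Using (P2), replace $R$ by at most six virtual pieces that partition $R\setminus\{x\}$. They have level $i+1$ and the same owner.

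The moves of a cell concern distinct virtual pieces, at most $\rho$ levels below its own. So it makes at most $\sum_{s\le\rho}6^s\le L$ moves. The levels of the requests of $T$ do not depend on $j$, and each request causes a split for at most one value of $j$. Hence some $j$ gives at most $d/\rho$ splits in expectation. ∎

**Lemma 9.** *Suppose Phase 2 succeeds. Let $T$ have depth at most $d$, and let $\alpha$ be its accuracy given the history and given that $C$ is live. Then some admissible $t$ has $\mathrm{Val}(t)\ge\alpha-O(\sqrt{\delta\ln K})$.*

*Proof.* **Step 1: extract a plan.** By Lemma 6, the run of Lemma 8 is a tree $S$ of weak experiments. It has depth at most $2d$ and value at least $\alpha$.

For each $\lambda$ satisfying Lemma 7(i) and each $\tau$, define the *noise* of a move $a$ with outcome $o$ to be $\sum_{\sigma'\in\mathrm{next}(a,o)}W_\lambda(\sigma',\tau)$ minus its mean under $p$. By tameness, the noise is $O(d^{1/4})$.

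Cut off $S$ as soon as a partial sum of one of these noises exceeds $d^{0.8}$ in absolute value, or the number of splits exceeds $\delta d/\kappa$. There are only constantly many pairs $(\lambda,\tau)$. So by (C) and Markov's inequality, cutting loses at most $\delta+o(1)$ in value. On *every* downward path of the remaining tree, each noise sums to $O(d^{0.8})$.

Apply Lemma 3 to the remaining tree, and let $t^\circ$ be the counts of the resulting plan. By Lemma 4(a),
$$\mathrm{Val}(t^\circ)\ge\alpha-O(\delta).$$
Also $\mathrm{cost}(t^\circ)\le(1+\delta)d+\kappa$ and $\|t^\circ\|_1\le2d|\mathcal T|$.

**Step 2: bound its worth at each price.** Let $\lambda$ satisfy (i). For a collection $X$ of states, write $W_\lambda(X,\tau)$ for the sum over $X$. Let $X_\tau^-$ and $X_\tau^+$ be the states of the cells at the start and end of the path given to $\tau$.

By (6), the price of a move plus the change it causes in $W_\lambda(X,\tau)$ is at most its noise. Summing along the path,
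$$\lambda_\tau\cdot t^\circ_\tau+W_\lambda(X_\tau^+,\tau)-W_\lambda(X_\tau^-,\tau)\le O(d^{0.8}).$$
The waiting alternative in (6) gives
$$W_\lambda(X_\tau^+,\tau)\ge\sum_{\tau'\text{ child of }\tau}W_\lambda(X_{\tau'}^-,\tau').$$
Summing over $\tau$ therefore yields
$$\lambda\cdot t^\circ\le\sum_{\sigma\text{ open}}W_\lambda(\sigma,\mathrm{root})+o(d).\tag{7}$$

**Step 3: show that $t^\circ$ is close to $Z$.** Take any $\mu\in[-1,1]^I$, and choose $\lambda\in\Lambda$ with $\mu-2\nu\le\lambda\le\mu-\nu$ in every coordinate.

If $\lambda$ satisfies (i), then $z=\sum_\sigma z_\lambda(\sigma,\mathrm{root})$ belongs to $Z$. By (7),
$$\mu\cdot z\ge\lambda\cdot z\ge\lambda\cdot t^\circ-o(d)\ge\mu\cdot t^\circ-5\nu|\mathcal T|d.$$

If $\lambda$ satisfies (ii), give each tame open cell an option that attains its $\lambda$-load, and give the others zero. The sum $z\in Z$ has $\lambda\cdot z\ge0$, because $W_\lambda\ge0$. Hence $\mu\cdot z\ge\nu\|z\|_1=\Omega(d\ln d)$, which exceeds $\mu\cdot t^\circ$.

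Thus $\max_\mu\min_{z\in Z}\mu\cdot(t^\circ-z)\le5\nu|\mathcal T|d$. By the minimax theorem, a single $z\in Z$ has $\|t^\circ-z\|_1\le5\nu|\mathcal T|d$.

**Step 4: restore the budget.** Let $t'=\lceil z\rceil$. By (5) and Lemma 4(b), $\mathrm{Val}(t')\ge\alpha-O(\delta)$ and $\mathrm{cost}(t')\le(1+2\delta)d$.

Put $J=\lfloor1/(6\delta)\rfloor$ and $t=t'-\lfloor t'/J\rfloor$. Then $t$ is within distance 2 of $(1-1/J)z\in Z$, and
$$\mathrm{cost}(t)\le(1-6\delta)(1+2\delta)d+O(1)\le(1-3\delta)d.$$
So $t$ is admissible, and Lemma 4(c) gives the bound on its value. ∎

**Lemma 10.** *If the limit of $d$ tests is ignored, the walk has accuracy at least $\mathrm{Val}(t)-O(\delta)$. Apart from repairs, it uses at most $(1-3\delta)d+o(d)$ tests.*

*Proof.* The caps on the counts give the bound on the tests, and also show that there are at most $2d$ moves.

We first show that the walk aborts with probability $o(1)$. Fix $(\tau^*,i)\in I$, and follow the walk while it stays on the path from the root to $\tau^*$. Let $Q$ be the number of type-$i$ moves made so far at $\tau^*$, plus the $(\tau^*,i)$ coordinates of the following vectors:

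- $z_\lambda(\sigma,\tau)$ for each awake cell, where $\lambda$ is its price vector, $\sigma$ is its state, and $\tau$ is the current node;
- the option of each sleeping cell.

Initially $Q=z^*_{\tau^*,i}$. Stepping to the next node toward $\tau^*$ leaves $Q$ unchanged, since all awake cells are waiting and only that child contributes to this coordinate. A move changes $Q$ by $O(d^{1/4})$, by tameness. This change has mean zero under $p$, by the recursion for $z_\lambda$.

The count of type-$i$ moves at $\tau^*$ never exceeds $Q$, and it equals $Q$ when the moves at $\tau^*$ are finished. So by (C), this coordinate causes an abort with probability $o(1)$. A union bound over $I$ proves the claim.

Now suppose the walk arrives at $\tau$ with posterior $\ell$. Its moves at $\tau$ form a tree of weak experiments whose counts are at most $q$, where $q_i=t_{\tau,i}+\lceil d^{0.9}\rceil$. By Lemma 2 and (1),
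$$\sum_h(E^{q-k(h)}G_\tau^\beta)(\ell P(h))\ge U_\tau(\ell)-3\beta.$$
Aborted leaves contribute at most their probability. At any other leaf, $E^{q-k(h)}$ has strength $O(d^{-0.1})$, so by (1) it can be removed at cost $o(1)$. Removing the smoothing costs $\beta$, and choosing the child costs $\beta$.

Each of the $B+1$ levels therefore loses at most $5\beta+o(1)$, plus the probability of aborting there. The total is $5\delta+o(1)$. ∎

Together, these lemmas give the main result.

**Theorem 1.** *Fix $K$, $w$, $\gamma>0$ and $\varepsilon>0$. For every $\gamma$-smooth network with $K$ classes and treewidth at most $w$, every utility table with entries in $[0,1]$, and every $d\le n$, there is a decision tree $T$ of depth at most $d$ with*
$$\mathrm{Acc}(T)\ge\mathrm{OPT}_d-\varepsilon$$
*that can be executed in deterministic polynomial time. That is, one algorithm, given the network, the utilities, $d$, and the outcomes so far, returns the next test or the label of $T$ in time polynomial in the input size. The polynomial depends only on $K,w,\gamma,\varepsilon$.*

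*Proof.* For $d\le d_0$, exhaustive dynamic programming over paths takes polynomial time, because exact inference is polynomial at fixed treewidth. For $d>d_0$, use APXBNDT.

*Accuracy.* Apart from repairs, the three phases use at most $\delta d+(1-3\delta)d+o(d)$ tests. By Lemma 6(c), the depth limit therefore causes an abort with probability at most $\delta$. Phase 1 aborts with probability at most $\delta$, the true class is discarded with probability at most $\delta$, and Phase 2 fails with probability $o(1)$.

Apply Lemma 9 to an optimal tree, apply Lemma 10, and average over the histories. This gives $\mathrm{Acc}(T)\ge\mathrm{OPT}_d-O(\sqrt{\delta\ln K})$. Take $\delta$ to be a sufficiently small multiple of $\varepsilon^2/\ln K$.

*Running time.* There are polynomially many pieces, small feature sets, states, moves and candidate counts. Exact inference gives the probabilities of the moves. The entries of (6) have polynomial bit length: by acyclicity, the product of the denominators of $\nu$ and of all transition probabilities is a common denominator.

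The functions $U_\tau$ are homogeneous and 1-Lipschitz. Evaluating (3) one experiment at a time, on a grid of mesh $d^{-2}$ in the simplex and to precision $d^{-2}$, therefore computes them to within $O(1/d)$.

Comparisons of a strength with a threshold need only be correct up to a factor of 2. Using a fixed numerical approximation for them changes only the constants $M_*,M_0,M_1,M$. Finally, the algorithm is deterministic, so it can recover its position by replaying the outcomes so far. ∎

## 4 Hardness Results

To see that the two structural restrictions are needed, we use a result of Petrank (1994). There is an $\eta>0$ for which it is NP-hard to distinguish 3-dimensional matching instances on $3d$ elements that have a perfect matching from those in which every matching has at most $(1-\eta)d$ triples. We may assume that $d$ is large and that every element lies in some triple.

In the second case, any $d$ triples cover at most $(3-\eta)d$ elements. Indeed, if they cover $3d-s$ elements, then at most $s$ of them meet an earlier one. The others form a matching, so $s\ge\eta d$.

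**Unbounded treewidth:** Let $C$ be uniform on $\{+,-\}$. Give each element a bit that equals 1 with probability $\frac12\pm\frac1{4\lceil\sqrt d\rceil}$, independently given $C$. Give each triple an outer feature that reports its three bits. This network is $\frac14$-smooth.

Let $a_j$ be the best accuracy obtainable from $j$ of the bits. If there is a perfect matching, then $\mathrm{OPT}_d=a_{3d}$. In the second case, every path reveals at most $(3-\eta)d$ distinct bits. The bits are independent and identically distributed given $C$, so $\mathrm{OPT}_d\le a_{\lfloor(3-\eta)d\rfloor}$. By the central limit theorem, these two quantities tend to the values of the standard normal distribution function at $\sqrt3/2$ and at $\sqrt{3-\eta}/2$. They differ by a constant.

**Unboundedly many classes:** Let the class be a uniformly random element. Give each triple a feature that reports the class if the class is in that triple, and reports "no" otherwise. This is an NB model.

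A perfect matching gives accuracy 1. In the second case, at least $\eta d$ classes follow the path on which every answer is "no", and at most one of them is labeled correctly. So the accuracy is at most $1-\eta/3+1/(3d)$.

These reductions prove the following.

**Theorem 2.** *For some $\varepsilon_0>0$, it is NP-hard to approximate $\mathrm{OPT}_d$ to within $\varepsilon_0$ under 0/1 utility, in each of these settings:*

*(a) $\frac14$-smooth networks with two classes, at most three feature parents per feature, and unbounded treewidth;*

*(b) NB models with an unbounded number of classes.*

The accuracy of an executable tree can be estimated by sampling. So Theorem 1 cannot extend to either setting unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

## 5 Conclusion

**Extensions:** (1) Because the utilities are arbitrary, $C$ may be a pair consisting of a label and a hidden subtype. Theorem 1 thus covers mixtures of a fixed number of smooth networks on a common graph of fixed treewidth. (2) If the given network is within total variation distance $\eta$ of the true distribution, our tree is within $\varepsilon+2\eta$ of the true optimum. (3) Smoothness is used only in Lemmas 5 and 7. We do not know whether it can be removed, nor whether tests can be given arbitrary costs. (4) The guarantee is additive, and the degree of the polynomial grows very quickly with $1/\varepsilon$. The algorithm is not practical as stated, and we report no experiments.

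**Contributions:** For a fixed number of classes, a near-optimal policy with a hard limit on its tests can be executed in time polynomial in both the model and the limit, on every smooth network of fixed treewidth. After a short preliminary phase, the policy consults the class posterior only a constant number of times. Every other choice is read from a precomputed table, indexed by the current stage and the values seen nearby. The bounds on the treewidth and on the number of classes are both necessary unless $\mathrm{NP}\subseteq\mathrm{BPP}$.
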